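\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\sneg}{\mathit{sneg}}
\newcommand{\opp}[1]{\overline{#1}}

\begin{document}

\title{Why are Well-behaved Defeasible Logics Coherent?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Maher proved that a defeasible logic is coherent if it is well-behaved:
it is stable, it supports the revised Principle of Strong Negation, and its
pre-defined sets are coherent even-handed closures.
We give a simpler proof of the full theorem.
A single inclusion replaces both the concatenation lemma and the minimal
counterexample of the original proof, and a comparison with classical negation
leaves one of its nine cases to check.
\end{abstract}

\section{Introduction}

Defeasible logics, which originate with Nute \cite{Nute}, reason with rules that admit exceptions.
They draw conclusions of two signs: $+d\,q$ says that the literal $q$ is provable in the manner $d$,
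and $-d\,q$ says that it has been shown not to be.
This reading makes sense only if the two are never derivable from the same theory,
a property called coherence.

Coherence has been established for individual logics \cite{Billington} and for the logics of a
metaprogramming framework \cite{flex}.
The scalable logic of \cite{scalable} then brought new features to inference rules:
they may consult sets of conclusions computed in advance, and may test that a conclusion is absent.
Maher \cite{Maher} defined the well-behaved logics so as to admit these features,
and proved that all of them are coherent.

His proof, the only one we know at this level of generality, has three stages.
A preliminary result shows that the concatenation of two proofs is a proof, so that any incoherence
appears within a single proof.
Next, a shortest proof is chosen from which two opposite conclusions can be inferred.
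Finally, a structural induction with nine cases shows that this proof cannot satisfy
both a condition and its strong negation.

In this paper we argue directly.
Let $T(S)$ be the set of conclusions that may be appended to $S$, and read through two proofs,
one after the other.
If the part $S$ read so far is a coherent proof and $c$ comes next, stability puts every entry of $S;c$ in $T(S)$.
Strong negation makes $T(S)$ coherent.
So one inclusion shows both that $S;c$ is a proof and that it is coherent,
and this replaces the first two stages.
The third reduces to the observation that only one of the equations defining strong negation
differs from classical negation.

Section~\ref{sect:DL} gives the definitions.
Section~\ref{sect:problems}, on which the proof does not depend, explains why two familiar short arguments
are insufficient.
The whole proof is in Section~\ref{sect:WB}, and Section~\ref{sect:conc} concludes.

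\section{Defeasible Logics} \label{sect:DL}

We take our definitions from \cite{Maher}, but use none of its results.

\subsection{Inference Rules and Proofs}

A defeasible theory $D$ usually consists of facts $F$, rules $R$ and a priority relation on the rules.
Its structure will matter only in examples.
A \emph{conclusion} is an expression $+d\,q$ or $-d\,q$, with $d$ a tag and $q$ a literal.
These two conclusions are \emph{opposite}, and $\opp{c}$ denotes the opposite of $c$.
We write $P;Q$ for concatenation of sequences.
Beside $\in$ or $\subseteq$, a sequence stands for the set of its entries.

A \emph{defeasible logic} has finitely many inference rules, at most one for each signed tag $\pm d$.
The rule for $\pm d$ allows $\pm d\,q$ to be appended to $P$ when its \emph{applicability condition} holds.
This condition is a first-order formula with parameters $D$, $q$ and $P$.
It is in negation normal form, that is, built from atoms and negated atoms by
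$\wedge$, $\vee$, $\exists$ and $\forall$.
Some atoms have the form $c \in X$, where $c$ is a conclusion and $X$ is either $P$ or a
\emph{pre-defined set} of conclusions, which is fixed once $D$ is given.
The other atoms are \emph{pure}.
We assume nothing about them except that they are true or false; they may even mention $P$.

Given $D$ and a finite sequence $S$ of conclusions, let
\[
T(S) = \{\, \pm d\,q \mid \text{the applicability condition for $\pm d$ holds of $D$, $q$ and $S$} \,\}.
\]
A \emph{proof} from $D$ is a sequence $c_1;\ldots;c_n$, possibly empty, with
$c_i \in T(c_1;\ldots;c_{i-1})$ for every $i$.
In particular, a prefix of a proof is a proof.
The \emph{consequences} of $D$ are the conclusions that occur in proofs from $D$.

\subsection{Coherence and Stability}

A set or sequence of conclusions is \emph{coherent} if it has no two opposite members.
A logic is \emph{coherent} if the set of consequences of every theory is coherent.\footnote{In
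\cite{Maher} this is required only of the main tags of a logic. Like the proof given there, ours covers all tags.}

A logic is \emph{stable} if, for every $D$ and all proofs $U$ and $S$ from $D$,
\[
T(U) \subseteq T(S) \quad \text{whenever $U$ is a subsequence of $S$.}
\]

\subsection{The Principle of Strong Negation}

Strong negation was introduced in \cite{flex}. The revised form of \cite{Maher} is defined by
\begin{equation} \label{eq:special}
\sneg(c \in X) \;=\; (\opp{c} \in X)
\end{equation}
together with the following equations, in which $\alpha$ is a pure atom.
\begin{equation} \label{eq:classical}
\begin{aligned}
\sneg(c \notin X) &= (c \in X) \\
\sneg(\alpha) &= \neg\alpha &
\sneg(\neg\alpha) &= \alpha \\
\sneg(A \wedge B) &= \sneg(A) \vee \sneg(B) \quad &
\sneg(\forall x\, A) &= \exists x\ \sneg(A) \\
\sneg(A \vee B) &= \sneg(A) \wedge \sneg(B) \quad &
\sneg(\exists x\, A) &= \forall x\ \sneg(A)
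\end{aligned}
\end{equation}
A logic \emph{supports the revised Principle of Strong Negation} if, whenever the rule for $+d$ has
condition $C$, the rule for $-d$ has condition $\sneg(C)$.

For example, the usual rules for definite provability have the conditions
\[
\begin{array}{ll}
+\Delta: \quad & q \in F \ \vee\ \exists r \in R_s[q]\ \forall a \in A(r)\ (+\Delta a \in P) \\
-\Delta: \quad & q \notin F \ \wedge\ \forall r \in R_s[q]\ \exists a \in A(r)\ (-\Delta a \in P)
\end{array}
\]
where $R_s[q]$ is the set of strict rules with head $q$, and $A(r)$ is the body of $r$.

\section{Problems} \label{sect:problems}

The coherence of a particular logic is sometimes justified by the remark that a condition and its strong
negation exclude each other (see, for example, \cite[Appendix~B, Proposition~1]{goal}).
This is a necessary part of the argument, but it presupposes some coherence.

\begin{example} \label{ex:local}
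Let $D$ have no facts and the single strict rule $a \rightarrow b$, and let $S$ be the sequence
$+\Delta a; -\Delta a$.
Then $T(S)$ contains both $+\Delta b$ and $-\Delta b$.
\end{example}

One must therefore show that such sequences are not proofs.
One must also deal with opposite conclusions that occur in different proofs.

A second familiar argument comes from the three-valued semantics of Kripke \cite{Kripke} and
Fitting \cite{Fitting}: a monotone operator on sets that preserves coherence has a coherent least fixed point.
However, stability compares only sequences that are already known to be proofs,
and $T$ need not be a monotone operator on sets.

\begin{example} \label{ex:nonmono}
Add to the $\Delta$ rules a rule for $+d$ with condition $q \in F \wedge (-\Delta q \notin P)$,
and a rule for $-d$ with its strong negation, $q \notin F \vee (-\Delta q \in P)$.
No proof contains $-\Delta q$ for a fact $q$, so on proofs the condition for $+d$ is equivalent to $q \in F$.
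The other three conditions use $P$ only in unnegated membership tests.
Hence the logic is stable.
Yet, for a fact $q$, the condition for $+d\,q$ holds of the empty sequence and fails of the coherent
sequence whose only entry is $-\Delta q$.
\end{example}

Thus strong negation needs a coherent sequence, and stability needs a proof.
We will establish the two properties together.

\section{Well-behaved Defeasible Logics} \label{sect:WB}

\begin{definition}[\cite{Maher}]
A defeasible logic is \emph{well-behaved} when
(i) it is stable,
(ii) it supports the revised Principle of Strong Negation, and
(iii) each pre-defined set it uses is a coherent even-handed closure.
\end{definition}

A closure collects the conclusions derivable with certain signed tags, and is even-handed if those
tags come in pairs $+d$, $-d$.
As in \cite{Maher}, the only part of (iii) that is needed is that the sets are coherent.

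We first show that $T$ preserves coherence.
The resemblance between strong negation and moving a negation inwards was already noted in \cite{flex}.
The implication from $\sneg(C)$ to $\neg C$ is Proposition~7 of \cite{Maher}, where it is stated for logics
already known to be coherent; here we assume only that the sequence at hand is coherent.

\begin{lemma} \label{lem:step}
In a well-behaved logic, for every theory $D$, if $S$ is coherent then so is $T(S)$.
\end{lemma}
\begin{proof}
Let $C$ be the condition for $+d$, and let $N$ be the negation normal form of $\neg C$.
Equations (\ref{eq:classical}) are the classical rules for computing $N$.
So $\sneg(C)$ and $N$ are the same formula, except that, by (\ref{eq:special}),
$\sneg(C)$ has $\opp{c} \in X$ where $N$ has $c \notin X$.

Evaluate both formulas with $P = S$.
Every $X$ is then coherent, so $\opp{c} \in X$ implies $c \notin X$, whatever the values of the variables.
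These subformulas lie only under $\wedge$, $\vee$, $\exists$ and $\forall$, each of which preserves implication.
Hence $\sneg(C)$ implies $N$, which is equivalent to $\neg C$.
That is, $-d\,q \in T(S)$ implies $+d\,q \notin T(S)$.
\qed
\end{proof}

The following is Theorem~1 of \cite{Maher}.
Earlier versions \cite{flex,intent} concern narrower classes of inference rules.
Our proof borrows from Kripke and Fitting the idea of keeping a set inside its image under an operator,
and applies it to the prefixes of a sequence that is not yet known to be a proof.

\begin{theorem} \label{thm:main}
If a defeasible logic is well-behaved, then it is coherent.
\end{theorem}
\begin{proof}
Let $P$ and $Q$ be proofs from a theory $D$.
We show, by induction on length, that every prefix of $P;Q$ is a coherent proof.
This suffices, since any two consequences of $D$ occur together in some such $P;Q$.

The empty prefix is a coherent proof.
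Let $S;c$ be a prefix in which $S$ is a coherent proof.
Each entry $e$ of $S;c$ comes from $P$ or from $Q$; let $U$ be the part of that proof which precedes it.
Then $U$ is a proof and $e \in T(U)$.
All of $U$ stands before this entry in $P;Q$, so $U$ is a subsequence of the proof $S$,
and stability gives $e \in T(S)$.
Thus
\[
S;c \ \subseteq\ T(S).
\]
Since $c \in T(S)$, the sequence $S;c$ is a proof.
Since $T(S)$ is coherent by Lemma~\ref{lem:step}, so is $S;c$.
\qed
\end{proof}

The syntax of applicability conditions entered only through Lemma~\ref{lem:step}.
So the same argument characterises coherence in all stable logics, whether or not they support the Principle.

\begin{corollary}
A stable defeasible logic is coherent if and only if $T(S)$ is coherent for every theory $D$ and every
coherent proof $S$ from $D$.
\end{corollary}
\begin{proof}
If the condition holds, it can replace Lemma~\ref{lem:step} in the proof of Theorem~\ref{thm:main}.
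Conversely, when $S$ is a proof, every member of $T(S)$ is a consequence.
\qed
\end{proof}

Proposition~8 of \cite{Maher} gives a related test for a single tag, which ranges over all proofs.
The corollary shows that, when the tags are tested together, only coherent proofs need be examined.

\section{Conclusion} \label{sect:conc}

We have derived the coherence of well-behaved defeasible logics from the definitions,
using each of the three requirements once.
The Principle of Strong Negation and the coherence of pre-defined sets ensure that $T$ preserves coherence.
Stability gives the inclusion $S;c \subseteq T(S)$.
Beyond these, we needed only De Morgan's laws, the monotonicity of $\wedge$, $\vee$, $\exists$ and $\forall$,
and one induction along a sequence.
That proofs in these logics can be concatenated, a prerequisite of the original argument,
is now a by-product.

\end{document}
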